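# Jumps, Corners and Barriers: When SGD Sticks to a Touchpoint Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

A touchpoint is a critical point that attracts the gradient flow on one side and repels it on the other. Hill, Lane and Sudderth asked in 1980 whether an urn process can converge to such a point, and the same question arises for Stochastic Gradient Descent (SGD) with decreasing steps. The known discrete-time answers require bounded noise and leave out the critical parameter values. We give necessary and sufficient conditions in three settings: heavy-tailed noise, finite-variance noise at a corner, and finite-variance noise at a flat point. Each condition is the convergence of one deterministic series along the noise-free trajectory. These tests decide the borderline slope $1/2$ in Pemantle's theorem and the critical step exponent in Karatapanis's theorem. They also reveal a transition at the iterated-logarithm scale. For $f(x)=x^3/3$, standard Gaussian noise and steps $c\,n^{-3/4}(\ln\ln n)^{-1/4}$, SGD can converge to the origin if and only if $c<192^{-1/4}$.

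## 1 Introduction

Noise prevents SGD from converging to a critical point with a direction of negative curvature (Pemantle, 1990; Raimond & Tarrès, 2023). The simplest non-minimizing critical point outside this theory is a *touchpoint*, such as the origin for $f(x)=x^3/3$. The gradient flow approaches it from the right and never arrives. If the noise dies out quickly, SGD may do the same. Otherwise SGD is pushed across and continues downhill. The purpose of this paper is to find the exact boundary between these outcomes.

We study the sequence
$$x_{n+1}=x_n-\varepsilon_nf'(x_n)+\varepsilon_n\xi_{n+1},\tag{1}$$
with deterministic steps $\varepsilon_n>0$ such that $\varepsilon_n\to0$ and $t_n:=\sum_{k<n}\varepsilon_k\to\infty$.

Generalized Pólya urns have this form with $\varepsilon_n=1/(n+1)$, and Hill, Lane & Sudderth (1980) raised the touchpoint question for them. Pemantle (1991) showed that if $f'(x)/x\to k$ as $x\downarrow0$, convergence is possible for $k<1/2$ and impossible for $k>1/2$. Karatapanis (2021) treated drifts of order $|x|^K$ with $\varepsilon_n=n^{-\gamma}$ and found the threshold $\gamma=(K+1)/(2K)$. Both discrete-time results assume bounded noise and exclude equality.

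Our starting point is the work of Dudukalov et al. (2025) on a *constant* step $\varepsilon$. They confine the trajectory deterministically on the event that the running sums of the noise are small. In this way they show that SGD sticks to a flat critical point for about $h(\varepsilon)=\varepsilon^{-\alpha K/(K-1+\alpha)}$ iterations, where $\alpha$ is the tail index of the noise ($\alpha=2$ for finite variance). We apply their argument in a logarithmic frame that shrinks with the gradient flow. There the total noise can be finite, and confinement then lasts forever.

Confinement can fail in three ways, and each gives a different test. Heavy-tailed noise crosses the touchpoint in one jump. At a corner, finite-variance noise crosses it by accumulating small fluctuations. At a flat point, the shrinking frame creates a potential barrier which the noise has to climb.

Section 2 states the three tests, and Section 3 compares them with earlier work. All proofs are in the appendices.

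## 2 Main Results

The touchpoint is the origin. We assume that $f'$ is Borel, bounded and nonnegative on $(-\delta,\delta)$, continuous and positive on $(0,\delta]$, and zero at $0$. The number $\delta>0$ is fixed and sufficiently small.

The sequence (1) is adapted to a filtration $(\mathcal F_n)$, and $\mathbb P_n,\mathbb E_n$ denote conditioning on $\mathcal F_n$. We write $u\asymp v$ if $u/v$ lies between two positive constants.

We call the origin **avoided** if $\mathbb P(x_n\to0)=0$ for every start. We call it **sticky** if for every compact $I\subset(0,\delta)$ there are numbers $r_N\to0$ such that
$$\mathbb P_N\big(0<x_n<\delta\text{ for all }n\ge N,\ x_n\to0\big)\ge1-r_N\quad\text{on }\{x_N\in I\}.$$
A sticky point is a limit with positive probability whenever $\mathbb P(x_N\in I)>0$ for infinitely many $N$.

The first two theorems compare $f'$ with a function $g$ of the following kind. Taking $g=f'$ turns them into equivalences.

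**[G]** On $(0,\delta]$ we have $g=A\psi$, where $A$ is positive, continuous and nondecreasing, and $\psi$ is Lipschitz with $\psi(x)\asymp x$.

Examples are $x^K$ with $K\ge1$, and $e^{-1/x}$. Let $z(t)$ solve $\dot z=-g(z)$, $z(0)=\delta$, and put $z_n=z(t_n)$. Changing $\delta$ changes $z_n$ only by a bounded factor.

### 2.1 Infinite Second Moment: Jumping over the Touchpoint

**[H₁]** The $\xi_n$ are identically distributed and centered, and $\xi_{n+1}$ is independent of $\mathcal F_n$. The tail $H(u)=\mathbb P(|\xi_1|>u)$ is regularly varying with index $-\alpha$, where $\alpha\in(1,2)$. Moreover, $\liminf_{u\to\infty}\mathbb P(\xi_1<-u)/H(u)>0$.

**Theorem 2.1.** *Let* [H₁] *and* [G] *hold.*

1. *If $f'\le g$ on $(0,\delta)$ and $\sum_nH(z_n/\varepsilon_n)<\infty$, the origin is sticky.*
2. *If $f'\ge g$ on $(0,\delta)$ and $\sum_nH(z_n/\varepsilon_n)=\infty$, the origin is avoided.*

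**Remark 2.2.**

1. No monotonicity or regularity of the steps is required.
2. Let $f'(x)\asymp x^K$ on $(0,\delta)$ with $K>1$, and let $\varepsilon_n=n^{-\gamma}$ with $1/K<\gamma<1$. Then $z_n/\varepsilon_n\asymp n^{1/r}$, where $r=(K-1)/(\gamma K-1)$. So the origin is sticky if $\mathbb E|\xi_1|^r<\infty$ and avoided otherwise. The threshold $\gamma=(K-1+\alpha)/(\alpha K)$ is the value at which $h(\varepsilon_n)=n$.
3. For $f'(x)=k|x|$ and $\varepsilon_n=1/n$ we have $z_n/\varepsilon_n\asymp n^{1-k}$. Pemantle's critical slope $1/2$ therefore becomes $1-1/\alpha$.

### 2.2 Finite Second Moment: Sticking to a Corner

The noise may now depend on the past and carry a small bias.

**[H₂]** There are $p\in(2,3]$ and $\sigma_0,C>0$ such that, whenever $|x_n|<\delta$,
$$|\mathbb E_n\xi_{n+1}|\le C\varepsilon_n,\qquad\mathbb E_n\xi_{n+1}^2\ge\sigma_0^2,\qquad\mathbb E_n|\xi_{n+1}|^p\le C.$$

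We say that $g$ is a *corner* if $g(0)=0$ and $g$ is Lipschitz on $[0,\delta]$, with $g'\ge\kappa>0$ almost everywhere. This implies [G] with $A=1$.

**Theorem 2.3.** *Let* [H₂] *hold and let $g$ be a corner.*

1. *If $f'\le g$ on $(0,\delta)$ and $\sum_n(\varepsilon_n/z_n)^2<\infty$, the origin is sticky.*
2. *If $f'\ge g$ on $(0,\delta)$ and $\sum_n(\varepsilon_n/z_n)^2=\infty$, the origin is avoided.*

Consider an urn with $n$ balls, a proportion $X_n$ of which are red. The next ball added is red with probability $\varphi(X_n)$, where $\varphi:[0,1]\to(0,1)$ is continuous.

**Corollary 2.4.** *Let $\varphi(u_*)=u_*$ and $\varphi(u)\ge u$ near $u_*$. Suppose that $g(x)=\varphi(u_*-x)-(u_*-x)$ is a corner. Then*
$$\mathbb P(X_n\to u_*)>0\iff\int_0^\delta\exp\Big(-\int_x^\delta\frac{du}{g(u)}\Big)\frac{dx}{x^3}<\infty .$$

**Remark 2.5.**

1. Both outcomes occur at slope $1/2$. For $g(x)=x\big(\frac12-\frac{\lambda}{\ln(1/x)}\big)$, the integrand is of order $x^{-1}(\ln\frac1x)^{-4\lambda}$. The touchpoint is thus a possible limit exactly when $\lambda>1/4$.
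2. The ratio $g(x)/x$ need not converge. It may oscillate across $1/2$.
3. A touchpoint of slope zero is sticky, by comparison with $x/4$. The question of Hill, Lane and Sudderth is therefore decided for every urn function that is $C^1$ up to the touchpoint on its attracting side.

### 2.3 Finite Second Moment: Sticking to a Flat Critical Point

Suppose that, for some $K>1$ and $a,\theta>0$,
$$f'(x)=ax^K\big(1+O(x^\theta)\big)\quad\text{as }x\downarrow0.\tag{2}$$
Fix $\sigma>0$. In this setting we use the explicit trajectory
$$z_n=\big((K-1)at_n\big)^{-1/(K-1)},$$
and we put
$$\beta_n=\frac{K-1}{K+1}\,\frac{a\,z_n^{K+1}}{\sigma^2\varepsilon_n},\qquad S=\sum_n\frac{\varepsilon_n}{t_n}\,e^{-\beta_n}.$$
As in the Kolmogorov–Erdős test for random walks, we impose a monotonicity condition.

**[M]** The sequence $\beta_n$ differs from a nondecreasing sequence by a bounded amount.

**Theorem 2.6.** *Let* [H₂], (2) *and* [M] *hold.*

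1. *If $S<\infty$ and $\mathbb E_n\xi_{n+1}^2\le\sigma^2+C(|x_n|^\theta+t_n^{-\theta})$ whenever $|x_n|<\delta$, the origin is sticky.*
2. *If $S=\infty$ and $\mathbb E_n\xi_{n+1}^2\ge\sigma^2-C(|x_n|^\theta+t_n^{-\theta})$ whenever $|x_n|<\delta$, the origin is avoided.*
3. *If $\beta_n$ is bounded, the origin is avoided. Here (2) may be weakened to $f'(x)\ge ax^K$ on $(0,\delta)$.*

**Corollary 2.7.** *Let* [H₂] *hold, let $K>1$, and put $\gamma_*=(K+1)/(2K)$.*

*(i) Let $f'(x)\asymp x^K$ on $(0,\delta)$ and $\varepsilon_n=cn^{-\gamma}$ with $0<\gamma\le1$. The origin is sticky for $\gamma>\gamma_*$ and avoided for $\gamma\le\gamma_*$.*

*(ii) Let (2) hold, let $\mathbb E_n\xi_{n+1}^2=\sigma^2$, and let $\varepsilon_n=c\,n^{-\gamma_*}(\ln\ln n)^{\gamma_*-1}$ for large $n$. The origin is sticky for $c<c_*$ and avoided for $c\ge c_*$, where*
$$c_*=(2Ka)^{-\gamma_*}\Big(\frac{(K-1)a}{(K+1)\sigma^2}\Big)^{1-\gamma_*}.$$

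The test also applies to the simplest degenerate saddle in any dimension.

**Corollary 2.8.** *Let $f\in C^\infty(\mathbb R^d)$ and $\nabla f(0)=0$. Suppose that $\nabla^2f(0)$ is positive semidefinite, that its kernel is spanned by a unit vector $e$, and that $\partial_e^3f(0)=2a>0$. Consider*
$$X_{n+1}=X_n-\varepsilon_n\nabla f(X_n)+\varepsilon_n\xi_{n+1}$$
*with bounded, centered, i.i.d. noise and $\sigma^2=\mathbb E\langle\xi_1,e\rangle^2>0$. Let $\beta_n=(3a^2\sigma^2t_n^3\varepsilon_n)^{-1}$ satisfy* [M]. *Then $\mathbb P(X_n\to0)>0$ for some starting time and point if and only if $S<\infty$.*

**Remark 2.9.** The sticking time $h$ suggests the test $\sum_n1/h(\varepsilon_n)<\infty$. It predicts the correct exponent but not the correct boundary. For the steps in Corollary 2.7(ii), both this series and $\sum_n(\varepsilon_n/z_n)^2$ diverge for every $c$, although the origin is sticky for $c<c_*$.

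## 3 Related work and discussion

**Touchpoints.** The closest works are Pemantle (1991) and Karatapanis (2021). We take from Pemantle the comparison of the distance to the touchpoint with the remaining noise (Lemma A.3). We take from Karatapanis the normalization by the mean flow. For the *diffusion* analogue of (1), Karatapanis proves non-convergence at $\gamma=\gamma_*$, and states without proof that it also holds for the drift $|x|/2$ when $\gamma=1$. His discrete results (Theorems 1.3 and 1.4 of the arXiv version) require $\gamma\ne\gamma_*$. To our knowledge, the three tests and the constant $c_*$ are new.

**Constant steps.** Dudukalov et al. (2025) study finite time horizons as $\varepsilon\downarrow0$. They do not ask whether one trajectory with decreasing steps converges to a touchpoint. Lemma A.5 adapts the last-crossing argument of their confinement lemmas to a moving center. Lemma A.3 parallels their runaway random walk, in which each crossing has a fixed chance of being the last.

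**Avoidance of traps.** Raimond & Tarrès (2023) and Qiu et al. (2026) prove non-convergence under weak conditions on the noise. Their equilibria are repelling or have a linearly unstable direction, which excludes touchpoints. Nguyen et al. (2026) relate noise moments to step sizes for convergence to a stable point.

**Integral tests.** Theorem 2.6 is of the same type as the test of Erdős (1942) and the cooling condition of Hajek (1988). The factor $e^{-\beta_n}$ is an escape rate in the sense of Kramers (1940). Our test function comes from the classical formula for the mean exit time of a one-dimensional diffusion.

## 4 Conclusion

In each of the three settings, one series along the gradient flow decides whether SGD can converge to a touchpoint. Its terms are jump probabilities for heavy tails, relative variances at a corner, and barrier-crossing rates at a flat point.

Some cases remain outside these tests. They include drifts for which $f'(x)/x$ has lower limit zero and positive upper limit, heavy tails directed only toward the attracting side, and finite-variance noise with no higher moment.

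## A Technical Results and Proofs

This appendix collects the common tools. Appendices B, C and D prove the results of Sections 2.1, 2.2 and 2.3.

The letters $c,C$ denote positive constants that may change from line to line. Put $\rho(u)=\min(|u|,u^2)$ and $\mathcal E=\{x_n\to0\}$.

Our theorems concern the path from some time $N$ until it leaves $(-\delta,\delta)$. After that exit we may replace the noise by independent Gaussian variables. We therefore assume that the bounds in [H₂] hold at all times.

### A.1 Sums of the Noise

Under [H₁], Karamata's theorem (Bingham et al., 1987) and the condition on the left tail give
$$\mathbb E\rho(\xi_1/u)\asymp H(u)\asymp\mathbb P(\xi_1<-u),\qquad H(u)\ge cu^{-2}\qquad(u\ge1).\tag{3}$$

The next lemma is standard; see Chow (1965).

**Lemma A.1.** *Let $d_k$ be adapted, with $\mathbb E_{k-1}d_k=0$, and put $\Lambda=\sum_k\mathbb E_{k-1}\rho(d_k)$. For $0<\eta\le1$,*
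$$\mathbb P\Big(\sup_m\Big|\sum_{k\le m}d_k\Big|>\eta\ \text{ or }\ \sum_kd_k^2>\eta^2\Big)\le C\eta^{-2}\,\mathbb E\Lambda .$$
*Moreover, $\sum d_k$ and $\sum d_k^2$ converge a.s. on $\{\Lambda<\infty\}$.*

*Proof.* Let $d_k'=d_k\mathbf 1_{|d_k|\le1}$. Each of the quantities
$$\mathbb P(d_k\ne d_k'\text{ for some }k),\qquad\mathbb E\sum_k|\mathbb E_{k-1}d'_k|,\qquad\mathbb E\sum_k(d_k')^2$$
is at most $\mathbb E\Lambda$. The inequalities of Doob and Markov give the bound. For the last assertion, stop just before the predictable sum exceeds a fixed level, and apply the bound to tails of the stopped sequence. ∎

**Lemma A.2.** *Under* [H₂] *there are $c_0,v_0>0$ with the following property. If $n$ is large, $n<m\le\infty$ and $v=\sum_{n\le k<m}\varepsilon_k^2\le v_0$, then*
$$\mathbb P_n\Big(\sum_{n\le k<m}\varepsilon_k\xi_{k+1}\le-c_0\sqrt v\Big)\ge c_0 .$$

*Proof.* Let $M$ be the sum with the conditional means removed. Then $\mathbb E_nM^2\ge\sigma_0^2v/2$. The inequalities of Burkholder and Minkowski give $\mathbb E_n|M|^p\le Cv^{p/2}$.

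By Hölder's inequality, $\mathbb E_nM^-=\frac12\mathbb E_n|M|\ge c\sqrt v$. The Paley–Zygmund inequality then bounds $\mathbb P_n(M\le-c\sqrt v/2)$ from below by a constant. The removed means total at most $Cv$, which is less than $c\sqrt v/4$ for small $v_0$. ∎

### A.2 Trajectories That Converge

**Lemma A.3.** *Let* [H₁] *or* [H₂] *hold, and suppose $\mathbb P(\mathcal E)>0$. Then $\sum\varepsilon_n^2<\infty$, and $R_n=\sum_{k\ge n}\varepsilon_k\xi_{k+1}$ converges a.s. Furthermore, a.s. on $\mathcal E$:*

*(i) $\mathbb P_n(R_n<-x_n)\to0$;*

*(ii) $x_n>0$ for all large $n$, and $\sum_n\mathbb P_n(x_{n+1}\le0)<\infty$.*

*Proof.* Let $\mathcal E_N=\mathcal E\cap\{|x_n|<\delta\text{ for all }n\ge N\}$. Since $f'\ge0$, on $\mathcal E_N$ we have
$$x_m\le x_n+\sum_{n\le k<m}\varepsilon_k\xi_{k+1}\qquad(m>n\ge N).\tag{4}$$
By Lévy's zero–one law, $\mathbb P_n(\mathcal E_N)\to1$ a.s. on $\mathcal E_N$.

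*Convergence of the series.* On $\mathcal E$ we have $\varepsilon_n\xi_{n+1}\to0$. Under [H₁], the Borel–Cantelli lemma therefore gives $\sum H(1/\varepsilon_n)<\infty$. Both series then converge by (3) and Lemma A.1.

Under [H₂], suppose $\sum\varepsilon_n^2=\infty$. Apply Lemma A.2 to a fixed large number of consecutive blocks with $v\in[v_0/2,v_0]$. With conditional probability at least $c$, the sum in (4) falls below $-2\delta$. Hence $\mathbb P_n(\mathcal E_N)\le1-c$ for all large $n$, and $\mathbb P(\mathcal E)=0$. So $\sum\varepsilon_n^2<\infty$, and $R_n$ converges.

*Proof of (i).* By (4), $R_n\ge-x_n$ on $\mathcal E_N$. Thus $\mathbb P_n(R_n<-x_n)\le1-\mathbb P_n(\mathcal E_N)$.

*Proof of (ii).* It suffices to show that $\mathbb P_n(R_n<0)\ge c$ for large $n$. Then (i) gives eventual positivity, and Lévy's conditional Borel–Cantelli lemma gives summability. Under [H₂] the bound is Lemma A.2.

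Under [H₁], fix a small $\vartheta>0$. By continuity, choose $r$ with $\sum_{k\ge n}\mathbb E\rho(\varepsilon_k\xi_1/r)=\vartheta$. Then $r\ge\varepsilon_k$ for all $k\ge n$. By (3), the events $J_k=\{\varepsilon_k\xi_{k+1}<-2r\}$ satisfy $\sum_{k\ge n}\mathbb P(J_k)\ge c\vartheta$.

Let $G_k$ be the event that all partial sums of $R_n$, with term $k$ omitted, lie in $[-r,r]$. It is independent of $J_k$, and $\mathbb P(G_k)\ge1/2$ by Lemma A.1. The events $J_k\cap G_k$ are disjoint, and each implies $R_n<0$. Hence $\mathbb P_n(R_n<0)\ge c\vartheta/2$. ∎

**Lemma A.4.** *Let* [H₂] *hold. Let $F=0$ on $(-\infty,0]$. On $(0,\infty)$, let $F$ be positive with locally Lipschitz derivative, and suppose that $xF'/F\asymp1$ and $-xF''/F'\asymp1$.*

*There are $p_0,c>0$ with the following property. If $\delta$ is small, $n$ is large, $0<x_n<\delta$ and $\mathbb P_n(x_{n+1}\le0)\le p_0$, then $u=x_n-\varepsilon_nf'(x_n)$ is positive and*
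$$\mathbb E_nF(x_{n+1})\le F(u)\big(1-c\,\varepsilon_n^2/x_n^2\big).$$

*Proof.* Write $\varepsilon=\varepsilon_n$ and $\xi=\xi_{n+1}$, and take $p_0<c_0$. Lemma A.2 with $m=n+1$ gives $u>c_0\varepsilon$. Choose a constant $M$ such that $\mathbb E_n[\xi^2;|\xi|>M]\le\sigma_0^2/2$.

Put $r(h)=F(u)+F'(u)h-F(u+h)$. On $(0,(1+M/c_0)u]$ the hypotheses give $-F''\ge2c_1F'(u)/u$ for some $c_1>0$. Consequently:

- $r(h)\ge0$ for $h>-u$;
- $r(h)\ge c_1F'(u)h^2/u$ for $-u<h\le Mu/c_0$;
- $r(h)\ge-F'(u)h^2/u$ for $h\le-u$.

Hölder's inequality gives $\mathbb E_n[\xi^2;\varepsilon\xi\le-u]\le Cp_0^{1-2/p}$. Also $|\varepsilon\,\mathbb E_n\xi|\le C\delta\varepsilon^2/u$, because $u<\delta$. Therefore
$$F(u)-\mathbb E_nF(u+\varepsilon\xi)\ge\frac{F'(u)\varepsilon^2}{u}\Big(\frac{c_1\sigma_0^2}2-Cp_0^{1-2/p}-C\delta\Big).$$
The bracket is positive for small $p_0$ and $\delta$. Finally, $F'(u)\ge cF(u)/u$ and $u\le x_n$. ∎

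### A.3 Pathwise Confinement

**Lemma A.5.** *Let $B\ge0$ be bounded, continuous and nonincreasing. Let $\bar y'=B(\bar y)$, and put $\bar y_n=\bar y(t_n)$ and $\ell=\sup B\cdot\sup_{n\ge N}\varepsilon_n$. Suppose that all sums of consecutive terms of $e_{N+1},\dots,e_m$ lie in $[-\eta,\eta]$. Write $D_n=y_n-\bar y_n$.*

*(i) If $y_{n+1}\le y_n+\varepsilon_nB(y_n)+e_{n+1}$ for $N\le n<m$, then $D_m\le\max(D_N,2\ell)+\eta$.*

*(ii) If the reverse inequalities hold, then $D_m\ge\min(D_N,-\ell)-\eta$.*

*Proof.* We have $\varepsilon_nB(\bar y_{n+1})\le\bar y_{n+1}-\bar y_n\le\varepsilon_nB(\bar y_n)\le\ell$.

In case (i), $D_n\ge\ell$ implies $y_n\ge\bar y_{n+1}$, and hence $D_{n+1}\le D_n+e_{n+1}$. If $D_n<\ell$, then $D_{n+1}\le2\ell+e_{n+1}$. Sum from the last $n<m$ with $D_n<\ell$, or from $N$ if there is none.

In case (ii), $D_n\le0$ implies $D_{n+1}\ge D_n+e_{n+1}$, while $D_n>0$ implies $D_{n+1}\ge-\ell+e_{n+1}$. Sum in the same way. ∎

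**Lemma A.6.** *If $\sum\varepsilon_n\xi_{n+1}$ converges and $x_n\in(0,\delta)$ for all large $n$, then $x_n\to0$.*

*Proof.* The sequence $x_n-\sum_{k<n}\varepsilon_k\xi_{k+1}$ is bounded and eventually nonincreasing. So $x_n$ converges and $\sum\varepsilon_nf'(x_n)<\infty$. A positive limit would contradict $\sum\varepsilon_n=\infty$. ∎

## B Jumping over the Touchpoint

Assume [G]. For $x>\delta$, set $A(x)=A(\delta)$ and $\psi(x)=x\psi(\delta)/\delta$. Define
$$\Phi(x)=\int_x^\delta\frac{du}{\psi(u)},\qquad B=A\circ\Phi^{-1},\qquad\bar y(t)=\Phi(z(t)).$$
Then $B$ is nonincreasing and $\bar y'=B(\bar y)$. Also $\Phi(x)-\Phi(x')\asymp\ln(x'/x)$ for $x<x'$. Put
$$e_{n+1}=\Phi\big(x_n-\varepsilon_ng(x_n)+\varepsilon_n\xi_{n+1}\big)-\Phi(x_n)-\varepsilon_nA(x_n).$$
Suppose $n$ is large, $0<x_n<\delta$ and $\varepsilon_n|\xi_{n+1}|\le x_n/4$. Since $|\Phi''(x)|\le Cx^{-2}$, Taylor's formula gives
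$$e_{n+1}=-d_{n+1}+O(\varepsilon_n^2+d_{n+1}^2),\qquad d_{n+1}:=\frac{\varepsilon_n\xi_{n+1}}{\psi(x_n)}.\tag{5}$$

The next proposition proves part 1 of both Theorem 2.1 and Theorem 2.3.

**Proposition B.1.** *Let* [G] *hold and let $f'\le g$ on $(0,\delta)$. Assume either* [H₁] *and $\sum H(z_n/\varepsilon_n)<\infty$, or* [H₂] *and $\sum(\varepsilon_n/z_n)^2<\infty$. Then the origin is sticky.*

*Proof.* In both cases $z_n/\varepsilon_n\to\infty$ and $\sum\varepsilon_n^2<\infty$. Choose $b\in(0,1)$ such that $\Phi(bx)-\Phi(x)>1$ for all $x>0$. Let $x_N\in I$, with $N$ so large that $z_N\le\min I$. Let $\tau$ be the first $n\ge N$ with $x_n\notin[bz_n,\delta)$.

For $n<\tau$, both $|d_{n+1}|$ and $|\varepsilon_n\xi_{n+1}|$ are at most $C\varepsilon_n|\xi_{n+1}|/z_n$. Apply Lemma A.1 to these two sequences, stopped at $\tau$. Under [H₁], use (3). Under [H₂], first remove the conditional means, whose total is $O(\sum_{n\ge N}\varepsilon_n^2/z_n)=o(1)$.

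Fix a small $\eta>0$. With conditional probability tending to one as $N\to\infty$, uniformly in $x_N\in I$, all partial sums of both stopped sequences lie in $[-\eta,\eta]$ and $\sum_{N\le n<\tau}d_{n+1}^2\le\eta^2$.

Work on this event and suppose $\tau<\infty$. Then $x_\tau\ge x_{\tau-1}/2>0$ and $x_\tau\le x_N+\eta<\delta$. By (5), sums of consecutive $e_n$ up to time $\tau$ are at most $1/2$ in absolute value.

Since $f'\le g$ and $\Phi$ decreases, Lemma A.5(i) applies to $y_n=\Phi(x_n)$, with $D_N\le0$. For large $N$ it gives $\Phi(x_\tau)\le\Phi(z_\tau)+1$. Thus $x_\tau>bz_\tau$, a contradiction.

Hence $\tau=\infty$ on this event, and Lemmas A.1 and A.6 give $x_n\to0$. ∎

*Proof of Theorem 2.1, part 2.* Suppose $\mathbb P(\mathcal E)>0$. The following statements hold a.s. on $\mathcal E$.

By Lemma A.3(ii), eventually $0<x_n<\delta$, and so $x_{n+1}\le x_n+\varepsilon_n\xi_{n+1}$. The summability in that lemma and (3) then give
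$$x_n/\varepsilon_n\to\infty,\qquad\sum_nH(x_n/\varepsilon_n)<\infty.\tag{6}$$
By (3) and Lemma A.1, the series $\sum d_{n+1}$ and $\sum d_{n+1}^2$, taken over the times with $0<x_n<\delta$, converge. By (5), a tail of the series $\sum e_n$ converges.

Since $f'\ge g$, Lemma A.5(ii) shows that $\Phi(x_n)-\Phi(z_n)$ is bounded below. Hence $x_n\le Mz_n$ for some random $M<\infty$. Now (6) and regular variation give $\sum H(z_n/\varepsilon_n)<\infty$, contrary to the assumption. ∎

## C Sticking to a Corner

*Proof of Theorem 2.3, part 2.* Take $\psi=g$, so that $\Phi(z_n)=t_n$. Put $F=e^{-\kappa\Phi/2}$ on $(0,\infty)$. Then
$$\frac{xF'}{F}=\frac{\kappa x}{2g}\le\frac12,\qquad-\frac{xF''}{F'}=\frac{x(g'-\kappa/2)}{g}.$$
Both ratios are $\asymp1$, so Lemma A.4 applies.

Suppose $\mathbb P(\mathcal E)>0$. Let $\tau$ be the first $n\ge N$ at which $x_n\notin(0,\delta)$ or $\mathbb P_n(x_{n+1}\le0)>p_0$. By Lemma A.3(ii), $\mathbb P(\tau=\infty)>0$ for some large $N$.

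Let $N\le n<\tau$ and $u=x_n-\varepsilon_nf'(x_n)$. Since $g$ increases,
$$\Phi(u)-\Phi(x_n)\ge\frac{x_n-u}{g(x_n)}\ge\varepsilon_n .$$
Lemma A.4 therefore shows that $W_n=e^{\kappa t_n/2}F(x_n)$ satisfies
$$\mathbb E_nW_{n+1}\le W_n-c\,W_n\varepsilon_n^2/x_n^2 .$$
The stopped sequence is a nonnegative supermartingale. Almost surely on $\{\tau=\infty\}$, it is bounded and $\sum W_n\varepsilon_n^2/x_n^2<\infty$.

Boundedness of $W_n$ means that $\Phi(x_n)-\Phi(z_n)$ is bounded below. So $x_n\le Mz_n$ for some random $M\ge1$. Since $F(x)/x^2$ decreases and $F$ increases,
$$\frac{W_n}{x_n^2}\ge\frac{e^{\kappa t_n/2}F(Mz_n)}{(Mz_n)^2}\ge\frac1{(Mz_n)^2}.$$
Hence $\sum(\varepsilon_n/z_n)^2<\infty$, contrary to the assumption. ∎

*Proof of Corollary 2.4.* The sequence $x_n=u_*-X_n$ satisfies (1) with $f'=g$, $\varepsilon_n=1/(n+1)$ and $\xi_{n+1}=\varphi(X_n)-\mathbf 1\{\text{a red ball is added}\}$. Condition [H₂] holds.

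Since $0<\varphi<1$, we have $\mathbb P(\delta/3\le x_N\le\delta/2)>0$ for all large $N$. By Theorem 2.3, convergence to $u_*$ is therefore possible exactly when $\sum(\varepsilon_n/z_n)^2<\infty$.

As $t_n=\ln n+O(1)$, this is equivalent to $\int_0^\infty e^{-t}z(t)^{-2}dt<\infty$. Substitute $x=z(t)$ and use $g(x)\asymp x$. ∎

## D Sticking to a Flat Critical Point

### D.1 The Case of Bounded $\beta_n$

*Proof of Theorem 2.6, part 3.* Here $\varepsilon_n\ge ct_n^{-(K+1)/(K-1)}$. Put $\zeta_n=t_n^{-1/(K-1)}$, and suppose $\mathbb P(\mathcal E)>0$.

Fix an integer $J$ and cut $[t_n,2t_n)$ into $J$ equal intervals. For large $n$, the indices $k$ with $t_k$ in any one interval satisfy $\sum\varepsilon_k\ge t_n/(2J)$. Hence they satisfy $\sum\varepsilon_k^2\ge c\zeta_n^2/J$.

Since $\sum\varepsilon_k^2<\infty$, Lemma A.2 applies to these $J$ blocks and to the remaining tail. It gives
$$\mathbb P_n\big(R_n\le-c\sqrt J\,\zeta_n\big)\ge c_0^{J+1},$$
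with $c$ independent of $J$. By Lemma A.3(i), $x_n/\zeta_n\to\infty$ a.s. on $\mathcal E$.

Choose $M$ such that $\nu:=aM^{K-1}>1/(K-1)$. If $M\zeta_n\le x_n<\delta$, then
$$x_n-\varepsilon_nf'(x_n)\le x_ne^{-\nu\varepsilon_n/t_n}\le x_n(t_n/t_{n+1})^{\nu}.$$
Apply Lemma A.4 with $F(x)=\sqrt{x^+}$. From a large time $N$, the sequence $t_n^{\nu/2}F(x_n)$ is a nonnegative supermartingale until $x_n\notin[M\zeta_n,\delta)$ or $\mathbb P_n(x_{n+1}\le0)>p_0$.

For some $N$, this stopping time is infinite with positive probability. On that event, a.s. $x_n=O(t_n^{-\nu})=o(\zeta_n)$. This contradicts $x_n\ge M\zeta_n$. ∎

If $\beta_n$ is bounded, then $S=\infty$, because $\sum\varepsilon_n/t_n=\infty$. In parts 1 and 2 we may therefore assume that $\beta_n$ is unbounded. By [M], there are integers $k_n\uparrow\infty$ and a constant $C_0$ such that
$$k_n\le\beta_n\le k_n+C_0.$$

### D.2 The Barrier

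Put
$$b(w)=w-w^K,\qquad U(w)=\int_0^wb(y)\,dy,\qquad D=U(1)=\frac{K-1}{2(K+1)}.$$

**Lemma D.1.** *For large $\mu$ there are a number $\lambda_\mu\asymp e^{-\mu D}$ and a function $V_\mu:\mathbb R\to[0,2]$, with $\|V_\mu\|_{C^3}\le\mu^C$, such that:*

*(i) $V_\mu\ge1$ on $(-\infty,0]$, and $V_\mu(0)=1$;*

*(ii) on $[0,\infty)$, $V_\mu$ is decreasing and convex, and $\mu^{-1}V_\mu''+bV_\mu'=\lambda_\mu$;*

*(iii) $V_\mu(1/2)\le Ce^{-c\mu}$, and $V_{\mu'}\le V_\mu+Ce^{-c\mu}$ on $[0,\infty)$ whenever $\mu'\ge\mu$.*

*Proof.* For $w\ge0$ define
$$G(w)=\mu\int_w^\infty e^{\mu(U(y)-U(w))}dy,\qquad\lambda_\mu^{-1}=\int_0^\infty G,\qquad V_\mu(w)=\lambda_\mu\int_w^\infty G.$$
By Laplace's method, $Z:=\int_0^\infty e^{\mu U}\asymp\mu^{-1/2}e^{\mu D}$ and $\int_0^{1/2}e^{-\mu U}\asymp\mu^{-1/2}$. We estimate $G$ on three ranges:

- On $[0,1/2]$, we have $G=\mu Ze^{-\mu U}(1+O(e^{-c\mu}))$.
- On $[1/2,1]$, we have $G\le\mu Ze^{-\mu U(1/2)}$.
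- On $(1,\infty)$, we have $U'<0$ and $U''\le1-K$, so $G\le\min(C\sqrt\mu,1/|b|)$.

The last bound is integrable because $K>1$. Hence $\lambda_\mu\asymp e^{-\mu D}$ and
$$V_\mu(w)=\frac{\int_{w\wedge1/2}^{1/2}e^{-\mu U}}{\int_0^{1/2}e^{-\mu U}}+O(e^{-c\mu}).$$
The ratio is nonincreasing in $\mu$, because $U$ increases on $[0,1/2]$. This proves (iii).

Differentiation gives $V_\mu'=-\lambda_\mu G$ and $V_\mu''=\lambda_\mu\mu(1+bG)\ge0$. This proves (ii).

Next, $V_\mu'''=-\mu(b'V_\mu'+bV_\mu'')$. On $[0,2]$ these formulas bound the three derivatives by a power of $\mu$. For $w\ge2$, integration by parts gives
$$1+bG=|b(w)|\int_w^\infty\frac{|b'(y)|}{b(y)^2}\,e^{\mu(U(y)-U(w))}dy\le\frac{C}{\mu w^{K+1}}.$$
Together with $G\le1/|b|$, this bounds the derivatives on $[2,\infty)$.

For $w<0$, let $V_\mu-1$ be the cubic Taylor polynomial of $V_\mu-1$ at $0+$, multiplied by a smooth cutoff at scale $\mu^{-C}$ with $C$ large. Since $-V_\mu'(0)\asymp\sqrt\mu$, the linear term dominates, and $1\le V_\mu\le2$ there. ∎

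### D.3 One Step in the Shrinking Frame

Put $w_n=x_n/z_n$, $s_n=-\ln z_n$ and $\Delta_n=s_{n+1}-s_n$. The definitions give
$$\Delta_n=\frac{\varepsilon_n}{(K-1)t_n}\big(1+O(\Delta_n)\big),\qquad\frac{\sigma^2\varepsilon_n^2}{2z_n^2}=\frac{D\Delta_n}{\beta_n}\big(1+O(\Delta_n)\big).$$
Since $\beta_n\to\infty$, we have $\varepsilon_n\le Cz_n^{K+1}$. In particular, $\Delta_n$ and $\varepsilon_n/z_n$ are $O(e^{-cs_n})$, and $\sum\varepsilon_n^2<\infty$.

The recursion becomes
$$w_{n+1}=e^{\Delta_n}\Big(w_n-\frac{\varepsilon_nw_n^K}{(K-1)t_n}\big(1+O(x_n^\theta)\big)+\frac{\varepsilon_n}{z_n}\xi_{n+1}\Big).$$
Let $n$ be large and $0<x_n<\delta$. Write
$$m_1=\mathbb E_n(w_{n+1}-w_n),\qquad m_2=\tfrac12\mathbb E_n(w_{n+1}-w_n)^2.$$
The bias of the noise contributes $O(\varepsilon_n^2/z_n)=O(\Delta_nz_n)$ to $m_1$. If $w_n\le2$, then $x_n\le2z_n$, and so
$$m_1=\Delta_n\big(b(w_n)+O(e^{-cs_n})\big),\qquad m_2=\Delta_n\Big(\frac D{\beta_n}\frac{\mathbb E_n\xi_{n+1}^2}{\sigma^2}+O(e^{-cs_n})\Big).\tag{7}$$
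If $w_n>2$, then $-b(w_n)\ge(1-2^{1-K})w_n^K$. For small $\delta$ this gives
$$2\Delta_nb(w_n)\le m_1\le\tfrac12\Delta_nb(w_n),\qquad m_2\asymp\Delta_n/\beta_n.\tag{8}$$

In both cases $|w_{n+1}-w_n|\le C(1+|\xi_{n+1}|)\varepsilon_n/z_n$. Hence $\mathbb E_n|w_{n+1}-w_n|^p\le C\Delta_ne^{-cs_n}$. Taylor's formula now gives, for every bounded $\phi$ with three bounded derivatives,
$$\mathbb E_n\phi(w_{n+1})-\phi(w_n)=m_1\phi'(w_n)+m_2\phi''(w_n)+O\big(\|\phi\|_{C^3}\Delta_ne^{-cs_n}\big).\tag{9}$$

Apply (9) to $V_\mu$, where $\mu$ is large and $\mu D\le s_n$. Powers of $\mu$ are then absorbed by decreasing $c$. Under the variance assumption of part 1, we get
$$\mathbb E_nV_\mu(w_{n+1})-V_\mu(w_n)\le C\Delta_n\big(e^{-\mu D}+e^{-cs_n}\big)\quad\text{if }\mu D\le\beta_n.\tag{10}$$
Under the variance assumption of part 2, we get
$$\mathbb E_nV_\mu(w_{n+1})-V_\mu(w_n)\ge\Delta_n\big(ce^{-\mu D}-Ce^{-cs_n}\big)\quad\text{if }\mu D\ge\beta_n.\tag{11}$$
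For $w_n\le2$, these bounds follow from (7), convexity and the equation in Lemma D.1(ii). For $w_n>2$ they follow from (8), because $\mu^{-1}V_\mu''$ and $bV_\mu'$ are then nonnegative with sum $\lambda_\mu$.

### D.4 Proofs of Theorem 2.6 and Its Corollaries

*Proof of Theorem 2.6, part 1.* Put $j_n=\min(k_n,\lfloor s_n\rfloor)$. This sequence is nondecreasing and tends to infinity. Since $S<\infty$, we have $\sum\Delta_ne^{-j_n}<\infty$.

Let $Y_n=\min\big(1,V_{j_n/D}(w_n)\big)$, and let $\tau$ be the first $n\ge N$ with $x_n\notin(0,\delta)$. For $N\le n<\tau$, (10) and Lemma D.1(iii) give
$$\mathbb E_nY_{n+1}\le Y_n+C\Delta_n\big(e^{-j_n}+e^{-cs_n}\big)+Ce^{-cj_n}\mathbf 1_{j_{n+1}>j_n}.$$
The added terms are deterministic and summable.

If $x_N\in I$ and $N$ is large, then $w_N\ge1/2$, so $Y_N\le Ce^{-cj_N}$. Also $Y_\tau=1$ when $x_\tau\le0$. Optional stopping therefore gives $\mathbb P_N(\tau<\infty,\ x_\tau\le0)\to0$, uniformly in $x_N\in I$.

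An exit through $\delta$ requires a partial sum of $\sum_{n\ge N}\varepsilon_n\xi_{n+1}$ to reach $\delta-\max I$. Since $\sum\varepsilon_n^2<\infty$, this series converges a.s. and the probability of such an exit tends to zero. Lemma A.6 completes the proof. ∎

*Proof of Theorem 2.6, part 2.* Call $\{n:k_n=k\}$ the $k$-th block, and let $\ell_k$ be the sum of $\Delta_n$ over it. Then $\sum\ell_ke^{-k}=\infty$. Call a block *long* if $\ell_k\ge e^{k/2}$. The other blocks contribute a finite amount, so the series over long blocks diverges.

Take a long block with $k$ large. Split it into three consecutive parts, each of $\Delta$-length at least $\ell_k/4$. Let the last two parts be $[n_1,n_2)$ and $[n_2,n_3)$. On them $s_n\ge e^{k/2}/4$, so the errors $e^{-cs_n}$ are $o(e^{-k})$.

Let $V=V_\mu$ with $\mu D=k+C_0$. By (11),
$$\mathbb E_nV(w_{n+1})-V(w_n)\ge c\,e^{-k}\Delta_n\qquad(n_1\le n<n_3,\ 0<x_n<\delta).$$
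Let $\tau$ be the first $n\ge n_1$ at which one of the following occurs:

- $x_n\notin(0,\delta)$;
- $n\ge n_2$ and $w_n\ge1/2$;
- $n=n_3$.

Put $\pi_k=\mathbb P_{n_1}(x_\tau\notin(0,\delta))$. If $x_\tau\in(0,\delta)$, then $\tau\ge n_2$. Optional stopping gives
$$\mathbb E_{n_1}V(w_\tau)\ge c\,\ell_ke^{-k}(1-\pi_k).$$
On the other hand, Lemma D.1 gives
$$\mathbb E_{n_1}V(w_\tau)\le2\pi_k+Ce^{-ck}+\mathbb P_{n_1}\big(0<w_n<1/2\text{ for }n_2\le n\le n_3\big).$$

To bound the last probability, fix a smooth, compactly supported $\phi:\mathbb R\to[0,1]$ equal to $w^2$ on $[0,1/2]$. On this interval $b\ge0$. By (7) and (9), the conditional increment of $\phi(w_n)$ is at least $c\Delta_n/k$ while $0<w_n<1/2$. Optional stopping bounds the probability by $Ck/\ell_k\le Cke^{-k/2}$.

Combining these estimates,
$$\pi_k\ge c\min(1,\ell_ke^{-k})-Ce^{-ck}.$$
The sum of the right-hand sides over long blocks diverges. By the conditional Borel–Cantelli lemma, a.s. $x_n\notin(0,\delta)$ infinitely often. Lemma A.3(ii) gives $\mathbb P(\mathcal E)=0$. ∎

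*Proof of Corollary 2.7.* (i) If $\gamma\le\gamma_*$, then $\beta_n$ is bounded and Theorem 2.6(3) applies. If $\gamma>\gamma_*$, then $\sum\varepsilon_n^2t_n^{2/(K-1)}<\infty$, and Proposition B.1 applies with $g=Cx^K$.

(ii) Here $t_n=\frac{2K}{K-1}\,n\varepsilon_n\big(1+O(1/\ln n)\big)$. Substitution gives
$$\beta_n=r\ln\ln n+o(1),\qquad r=(c_*/c)^{2K/(K-1)}.$$
So [M] holds, and $S$ converges together with $\sum n^{-1}(\ln n)^{-r}$. This happens exactly when $r>1$. ∎

*Proof of Corollary 2.8.* We use the reduction theorem for the strong stable foliation (Shilnikov et al., 1998, Chapter 5). For every finite $r$, it provides local $C^r$ coordinates $(x,y)$, tangent at the origin to the decomposition $\mathbb Re\oplus e^\perp$, in which the gradient flow is
$$\dot x=-g(x),\qquad\dot y=-(Q+o(1))\,y.$$
Here $Q$ is the positive definite restriction of $\nabla^2f(0)$ to $e^\perp$. Evaluating the identity $\langle\nabla x,\nabla f\rangle=g(x)$ along $\mathbb Re$ gives $g(x)=ax^2+O(x^3)$.

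Work in the box $|x|,|y|<\delta$. By Taylor's formula, the coordinate $x_n$ of $X_n$ satisfies (1) with drift $g$ and noise $\langle\nabla x(X_n),\xi_{n+1}\rangle+O(\varepsilon_n)$. This noise satisfies [H₂], and its conditional second moment is $\sigma^2+O(|x_n|+|y_n|+\varepsilon_n)$. If $\beta_n$ is bounded, Theorem 2.6(3) gives the result.

Otherwise $\varepsilon_n\le Ct_n^{-3}$. In the box, for large $n$,
$$\mathbb E_n|y_{n+1}|^2\le(1-c\varepsilon_n)|y_n|^2+C\varepsilon_n^2 .$$
Moreover $\sum t_{n+1}\varepsilon_n^2<\infty$. Hence, from a large time $N$ until the exit from the box,
$$t_n|y_n|^2+C\sum_{k\ge n}t_{k+1}\varepsilon_k^2$$
is a nonnegative supermartingale.

Stop when $X_n$ leaves the box or $t_n|y_n|^2>M$. Afterwards, continue $x_n$ by (1) with independent centered Gaussian noise of variance $\sigma^2$. The resulting sequence satisfies both variance assumptions of Theorem 2.6 with $\theta=1/2$.

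Suppose $S=\infty$. Almost every trajectory with $X_n\to0$ is never stopped, for some integers $N$ and $M$. Part 2 of the theorem therefore gives $\mathbb P(X_n\to0)=0$.

Suppose $S<\infty$. Take $M=1$ and start from $(x_N,y_N)=(\delta/2,0)$. Part 1 and the maximal inequality for supermartingales show that, with probability tending to one as $N\to\infty$, the trajectory is never stopped and $x_n\to0$. On this event $|y_n|\le t_n^{-1/2}$, so $X_n\to0$. ∎
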